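# Tractable disjunctions of linear constraints: a proof by one linear program

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Horn constraint is a disjunction of linear disequations and at most one weak linear inequality, with integer coefficients. Koubarakis, and independently Jonsson and Bäckström, proved that the consistency of a finite set of such constraints over the reals or the rationals can be decided in polynomial time. Their algorithms propagate implied equations and solve a sequence of linear programs. We give a proof without propagation. From the input we write down one system of weak linear inequalities, of polynomial size, which is consistent exactly when the input is. Each direction of this equivalence is verified by a substitution.

*Keywords:* Linear constraints; Horn constraints; Disequations; Consistency; Linear programming

## 1. Introduction

Disjunctions of linear constraints arise in constraint programming, constraint databases and temporal reasoning. Their consistency problem is NP-complete in general. Lassez and McAloon [10] showed that it is in PTIME when every constraint is either an inequality or a disjunction of disequations. Koubarakis [9, Theorems 3.2–3.4] and Jonsson and Bäckström [7] extended this to *Horn constraints*, in which a disjunction of disequations may also contain one inequality. This theorem supplies the tractable side of a dichotomy of Bodirsky, Jonsson and von Oertzen [2]; see [3] for a survey of the area.

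The proofs known to us share one plan. An algorithm maintains a polyhedron and uses linear programming to find disequations that fail everywhere on it. These disequations are deleted, which may release further inequalities and shrink the polyhedron, so the process is repeated. One proves that each pass preserves the solutions and that the number of passes is small. A geometric lemma then shows that the remaining disequations can be satisfied together. The most economical version we know is the abstract one of Cohen, Jeavons, Jonsson and Koubarakis [5], in which the last step becomes an *independence* property. The same plan has been used for Horn clauses over linear Diophantine equations [4].

In this paper we prove the tractability theorem, for the whole class, in a different way.

- We translate each Horn constraint into linear inequalities by a fixed formula, and show that the resulting system is consistent if and only if the input is (Theorems 3.1 and 3.2). One feasibility test therefore decides consistency in PTIME (Theorem 3.3).
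- We obtain a rational solution of the input, in PTIME, as a weighted sum of the vectors that solve this system (Corollary 3.1).

The simplification is that there is no process left to analyse. The proof has no entailment tests, loop invariant, induction or termination argument. In place of the independence property it uses only that a non-zero polynomial has finitely many roots. The price is one large coefficient, whose value comes from Cramer's rule. Like the earlier proofs, ours relies on Khachiyan's theorem. We do not claim a better running time.

The individual devices are old. Large coefficients that switch inequalities off are the "big-$M$" method of integer programming, where they multiply 0–1 variables. Homogenized copies of the variables appear in Balas's disjunctive programming [1]. Freund, Roundy and Todd [6] used scaling to find all implicit equations of a system of inequalities with one linear program. Combining vectors with weights $1,t,t^2,\dots$ is a standard way to avoid finitely many hyperplanes. What we believe to be new is the system (2)–(3) below, in which the switches are continuous variables and the answer is nevertheless exact.

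Section 2 fixes notation and recalls two facts about linear inequalities. Section 3 contains the proof, and Section 4 lists two questions.

## 2. Preliminaries

The variables $x_1,\dots,x_n$ range over $\mathbb{R}$. An *inequality* has the form $a_1x_1+\dots+a_nx_n\le b$ and a *disequation* has the form $a_1x_1+\dots+a_nx_n\ne b$. The numbers $a_1,\dots,a_n,b$ are integers written in binary.

**Definition 2.1.** A *Horn constraint* is a disjunction of any number of disequations and at most one inequality. A finite set of constraints is *consistent* if some point satisfies all of them.

Strict inequalities and equations add nothing to this class. If $\phi$ is a disjunction of disequations, then $\ell<b\vee\phi$ is the conjunction of $\ell\le b\vee\phi$ and $\ell\ne b\vee\phi$, as noted in [9]. Likewise, $\ell=b\vee\phi$ is the conjunction of $\ell\le b\vee\phi$ and $-\ell\le-b\vee\phi$.

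We write a set $C$ of Horn constraints in homogeneous coordinates $x=(x_0,x_1,\dots,x_n)$, replacing each constant $b$ by $bx_0$ and moving it to the left-hand side. Put $h(x)=x_0$. Only vectors with $h(x)>0$ will matter, so a constraint that has no inequality may be given the false disjunct $h(x)\le0$. Let $f_1,\dots,f_m$ be the linear forms that occur in the disequations of $C$. Every constraint now reads

$$g(x)\le 0\ \vee\ \bigvee_{j\in J}f_j(x)\ne0 \tag{1}$$

for a linear form $g$ and a possibly empty set $J\subseteq\{1,\dots,m\}$. We denote this constraint by $(g,J)$.

**Definition 2.2.** A *homogeneous solution* of $C$ is a vector $x\in\mathbb{R}^{n+1}$ with $h(x)>0$ that satisfies (1) for every $(g,J)\in C$.

A vector $x$ with $x_0>0$ is a homogeneous solution exactly when $(x_1/x_0,\dots,x_n/x_0)$ satisfies the original constraints. Hence $C$ is consistent if and only if it has a homogeneous solution.

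We use two textbook facts about ordinary systems of inequalities [11].

**Theorem 2.1** (Khachiyan [8]). *Given a system of inequalities, one can decide in polynomial time whether it is consistent and, if so, find a rational solution.*

**Lemma 2.1.** *Let $Ay\le b$ be a consistent system in $d$ unknowns, where the entries of $A$ and $b$ are integers of absolute value at most $H$, with $H\ge1$. Then it has a solution $s/q$, where $q$ is a positive integer and $s$ is an integer vector with entries of absolute value at most $(dH)^d$.*

**Proof.** Take a solution at which as many inequalities as possible are tight, and let $A'y=b'$ be the corresponding equations. Every solution of these equations satisfies $Ay\le b$, since otherwise moving towards it would make one more inequality tight. Solve $A'y=b'$ by Cramer's rule on a largest non-singular submatrix, setting the other unknowns to zero. The determinants involved have absolute value at most $d!\,H^d\le(dH)^d$. □

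## 3. Deciding consistency

Let $C$ be a set of Horn constraints in the form (1). Let $H\ge 1$ be the largest absolute value of a coefficient of the forms $h$, $g$ and $f_j$, and put

$$d=n+1,\qquad M=3(dH)^{d+1}.$$

The idea is as follows. At an integer vector $s$ with $|g(s)|\le M$, the constraint (1) says precisely that

$$g(s)\le M\sum_{j\in J}|f_j(s)|.$$

This is not linear, because the signs of the $f_j(s)$ are unknown. However, $|f_j(s)|$ equals either $f_j(3s-2s)$ or $f_j(s-2s)$, and the vectors $s,2s,3s$ all represent the same point. We therefore give each disequation its own copy of the unknown vector and leave the choice of sign to the linear program.

**Definition 3.1.** The system $L(C)$ has unknown vectors $p_0,p_1,\dots,p_m\in\mathbb{R}^d$. For every $i=0,\dots,m$ it contains the inequalities

$$h(p_i)\ge1, \tag{2}$$

$$g(p_i)\le M\sum_{j\in J}f_j(p_j-p_0)\qquad\text{for all }(g,J)\in C. \tag{3}$$

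An empty sum is zero. Note that the right-hand side of (3) does not depend on $i$. The whole algorithm is shown in Fig. 1.

```
Algorithm LinearTest
Input: A finite set C of Horn constraints.
Method:
  If L(C) has a solution then return "consistent"
  Else return "inconsistent"
```

Fig. 1. Consistency by one feasibility test.

**Example 3.1.** Let $C$ consist of

$$x_1\le0,\qquad -x_1\le0,\qquad -x_2\le0,\qquad x_2\le0\vee x_1\ne0,\qquad x_2\ne0.$$

Here $f_1=x_1$ and $f_2=x_2$. Writing $p_i=(w_i,u_i,v_i)$, the system $L(C)$ states that for $i=0,1,2$,

$$w_i\ge1,\qquad u_i=0,\qquad 0\le v_i\le M(u_1-u_0),\qquad w_i\le M(v_2-v_0).$$

These conditions force $v_i=0$ and then $1\le w_i\le0$, so the algorithm returns "inconsistent". The deductions that a propagation algorithm would make in turn are all consequences of one linear system.

The next two theorems show that both answers of the algorithm are correct.

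**Theorem 3.1.** *If $C$ is consistent, then so is $L(C)$.*

**Proof.** Take a homogeneous solution $x$, and select from each constraint a disjunct that is true at $x$. Replace each selected $f_j\ne0$ by $f_j\ge1$ or $f_j\le-1$, according to the sign of $f_j(x)$, and add $h\ge1$. A large multiple of $x$ satisfies the resulting inequalities, and all their solutions are homogeneous solutions of $C$. Let $s/q$ be the solution given by Lemma 2.1. Then $s$ is an integer homogeneous solution, and $|g(s)|\le dH(dH)^d=M/3$ for every $(g,J)\in C$.

Put

$$p_0=2s,\qquad p_j=\bigl(2+\operatorname{sgn}f_j(s)\bigr)s\quad(j=1,\dots,m).$$

Each $p_i$ is $s$, $2s$ or $3s$, so (2) holds and $g(p_i)\le M$. The right-hand side of (3) equals $M\sum_{j\in J}|f_j(s)|$. If $f_j(s)\ne0$ for some $j\in J$, this is at least $M$, because $f_j(s)$ is an integer. Otherwise it is $0$, and (1) gives $g(s)\le0$, hence $g(p_i)\le0$. In both cases (3) holds. □

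**Theorem 3.2.** *If $L(C)$ is consistent, then so is $C$.*

**Proof.** Let $p_0,\dots,p_m$ solve $L(C)$, and put

$$x(t)=p_0+tp_1+\dots+t^mp_m.$$

Each $f_j(x(t))$ is a polynomial in $t$ with coefficients $f_j(p_0),\dots,f_j(p_m)$. Choose $t>0$ outside the finitely many roots of those polynomials that are not identically zero. We claim that $x=x(t)$ is a homogeneous solution.

By (2) we have $h(x)>0$. Let $(g,J)\in C$, and suppose that $f_j(x)=0$ for all $j\in J$. By the choice of $t$, each of these forms $f_j$ vanishes at every $p_i$. The right-hand side of (3) is then $0$. Thus $g(p_i)\le0$ for all $i$, and so $g(x)\le0$. □

**Theorem 3.3.** *The consistency of a finite set of Horn constraints over the reals can be decided in PTIME.*

**Proof.** By Theorems 3.1 and 3.2, LinearTest is correct. The system $L(C)$ has $(m+1)d$ unknowns and $(m+1)(|C|+1)$ inequalities. Its coefficients are integers of absolute value at most $(mM+1)H$, and $\log M=\log3+(d+1)\log(dH)$. It can therefore be written down in polynomial time, and Theorem 2.1 applies. □

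The same construction produces a solution and covers the rational domain.

**Corollary 3.1.** *A rational solution of a consistent finite set of Horn constraints exists and can be found in PTIME. In particular, Theorem 3.3 also holds over the rationals.*

**Proof.** Compute a rational solution of $L(C)$ by Theorem 2.1. The proof of Theorem 3.2 excludes at most $m^2$ values of $t$. Hence one of $x(1),\dots,x(m^2+1)$ is a homogeneous solution. Find it by substitution and divide by its coordinate $x_0$. □

## 4. Future research

The construction leaves two questions.

- Is there an equally direct reduction that avoids the large coefficient? In $L(C)$ itself, $M$ must grow exponentially with $n$. For the consistent set $\{x_1\ge0,\ 2x_1\le x_2,\ \dots,\ 2x_{n-1}\le x_n,\ x_n\le1,\ x_1\ne0\}$, the system implies $1\le h(p_1)\le Mf_1(p_1)\le M2^{1-n}h(p_1)$, which requires $M\ge2^{n-1}$.
- For the Ord-Horn constraints of temporal reasoning, the propagation algorithm can be run with graph methods in place of linear programming [9, Section 5]. Does $L(C)$ have a comparable combinatorial form on that subclass?
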